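# Social networks of conditional preferences: a trichotomy for outcome optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Relational conditional preference networks (RCP-nets) are easy to optimize when they are acyclic. Users who influence one another create cycles, and an optimal outcome may then fail to exist. This paper classifies outcome optimization for *social* RCP-nets. In these nets, attributes depend on modes, medians or means over directly linked objects, each table entry has a greatest value, and only the dependencies inside an object must be acyclic. To each such net we attach a finite *influence graph*. We prove that all partial outcomes have optimal completions if and only if every strong component of this graph is *reciprocal* or *monotone*. For every other fixed social net, deciding existence is NP-complete, except in one explicit zero-sum case, which is polynomial. The result extends to all rational polyhedral response rules. It also gives a dichotomy for polymatrix games. For any finite set of rational two-player games, either every network of them with arbitrary private payoffs has a pure Nash equilibrium, or deciding existence is NP-complete.

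**Keywords** Conditional preferences · Relational networks · Cyclic preferences · Preference optimization · Pure Nash equilibria

## 1 Introduction

A system that advises a community faces a difficulty that does not arise with a single user: what is best for one person depends on what the others choose. A joint recommendation is credible only if nobody wishes to depart from it after seeing the choices of her acquaintances. The designer of a preference model therefore needs to know, before seeing the community, whether such a recommendation will exist and whether it can be computed.

The *relational conditional preference networks* of Koriche (2012) are a natural setting for these questions. An RCP-net is a template that turns each database into a CP-net (Boutilier et al. 2004). If the template is acyclic, any partial outcome can be completed optimally by a single sweep through the attributes. Yet the simplest statement of social influence is already cyclic. For example, the entry

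$$\mathsf{User.Rating}:\ \mathsf{high}\succ\mathsf{low}\ \mid\ \mathit{median}(\mathsf{User.Friend.Rating})=\mathsf{high}$$

makes the rating of each user depend on the ratings of her friends, and theirs on hers. Koriche left the treatment of mutual influence open.

In this paper, we settle the optimization side of this problem for *social* RCP-nets. Their parents are modes, medians or means taken across one many-to-many relationship, their table entries have a greatest value, and their dependencies are acyclic inside each object. There may be any finite number of classes, attributes, values and relationships, with arbitrary cycles between objects.

The classification is read from the boundaries at which an object changes its mind, which we call *walls*. A change of value across one wall pushes neighboring objects towards or away from other walls, and this defines a finite digraph. Three kinds of strong components are tractable. In a *reciprocal* component, influence is symmetric after rescaling. In a *monotone* component, it is nonnegative after reorientation. In an *antagonistic* component, it is antisymmetric after rescaling. Theorem 1 states that, for a fixed social net:

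1. If all components are reciprocal or monotone, an optimal completion always exists and can be found in polynomial time.
2. If there are other components, but they and all their ancestors are antagonistic, an optimal completion may not exist. One can still be found, or ruled out, in polynomial time.
3. In all remaining cases, deciding existence is NP-complete.

The dividing line is not visible in the dependency graph. Suppose that each user adopts an aggregate of her friends' ratings on a three-point scale. If all users take the mode, an optimal outcome always exists. The same is true if some take the median and the others take the mean. If some take the mode and the others take the median, existence is NP-complete.

The three kinds of components are counterparts of potential, supermodular and zero-sum games, and the classification carries over to networks of games (Theorem 2). Consider, in particular, one symmetric game with a rational payoff matrix in which no two rows, and no two columns, differ by a constant. It has a pure equilibrium on every network, for all private payoffs, if and only if it is a potential game, a supermodular game, or a rank-one game of strategic substitutes (Theorem 3). In this setting, three classical sufficient conditions for pure equilibria are thus exhaustive.

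Section 2 collects background material, and Sect. 3 defines the model and states the classification. The algorithms are given in Sect. 4 and the lower bounds in Sect. 5. Section 6 treats games, Sect. 7 discusses earlier work, and Sect. 8 lists open questions.

## 2 Preliminaries

Digraphs may have self-loops. A *component* is a strongly connected component, and a component is an *ancestor* of every component reachable from it, including itself. We write $e_i$ for a unit vector. An integer vector is *primitive* if its entries have greatest common divisor 1.

A strategy profile of a finite game is a *(Nash) equilibrium* if every player uses a best response. A pure equilibrium is *strict* if these best responses are unique. Every finite game has an equilibrium in mixed strategies (Nash 1951).

We use two NP-complete problems on variables with values $\pm1$ (Lovász 1973; Schaefer 1978). In *not-all-equal satisfiability*, the clauses are sets of three variables, and the assignment must be constant on no clause. In *two-in-four satisfiability*, the clauses are sets of four variables, and each must sum to zero. Requiring four distinct variables is harmless, since the clauses $\{x,a,b,c\}$ and $\{x',a,b,c\}$ force $x=x'$.

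We also need a standard fact about difference constraints.

**Lemma 1** *Let $A$ be a set of at most $d$ elements, $Z$ a finite set, $c:Z\to A$ a map, and $v(a,z)$ integers of absolute value at most $M\geq1$. Suppose that, for some $h:A\to\mathbb R$, each $c(z)$ is the unique maximizer of $h(a)+v(a,z)$. Then from $c$ and $v$ one can compute in polynomial time a map $h':A\to\mathbb N$, with values in $\mathcal O(d^2M)$, such that each $c(z)$ is the unique maximizer of $h'(a)+d\,v(a,z)$.*

*Proof* We must satisfy $h'(a)-h'(c(z))\le d\,[v(c(z),z)-v(a,z)]-1$ for all $z$ and all $a\ne c(z)$. Each bracket exceeds $h(a)-h(c(z))$, so the brackets along a simple cycle of constraints sum to a positive integer. Such a cycle has at most $d$ edges, and hence its right-hand sides have a nonnegative sum. Shortest-path distances, shifted by a constant, give a solution. □

## 3 Social RCP-nets

### 3.1 Language

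A schema has finitely many *classes*, each with finitely many attributes over finite domains. It also has finitely many binary many-to-many *relationships*. Each relationship $R$ has a source class, a target class and a converse $\bar R$. We allow $\bar R=R$, as for friendship.

A *skeleton* is a finite set of objects, each with a class, together with a multiset of *links* $(o,o')$ for each $R$. Links join distinct objects of the appropriate classes, and the links of $\bar R$ are those of $R$ reversed. A skeleton is *simple* if any two objects are joined by at most one link and its reverse. Our algorithms accept all skeletons, and our lower bounds use only simple ones.

As in Koriche (2012), an RCP-net gives each controllable attribute a list of parents and a table. The table assigns a strict partial order on the attribute's domain to each vector of parent values.

**Definition 1** An RCP-net is *social* if:

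- each parent of an attribute $X.A$ is either another attribute of the same object, or the mode, median or mean of an attribute over the objects linked to it by one relationship;
- the dependencies among the attributes of a single object are acyclic;
- every table entry has a greatest value, as is the case for stars and total orders.

Domains are ordered. Means are taken over rational domains and rounded to the nearest value. Each aggregator resolves ties, and the empty list, in favor of the least candidate.

### 3.2 Semantics

A *partial outcome* is a skeleton in which some ground attributes, including all uncontrollable ones, are *observed*. A *completion* assigns values to the others. It is *optimal* if no unobserved attribute can be changed to a value that its table prefers. Equivalently, no other completion dominates it, where the observed values stay fixed along flipping sequences.

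The net is fixed throughout. The input is a partial outcome, whose size $n$ is its number of objects and links. Constants in $\mathcal O(\cdot)$ may depend on the net.

It is convenient to work with a more general model in which each object has a single value. Give the classes disjoint finite domains $D_X$, with union $D$ of size $d$. Let $I_X$ be the set of pairs $(R,c)$ such that $R$ has source $X$ and $c$ is a value of its target. Given an assignment $y$ of values to objects, the *profile* $z_o(y)\in\mathbb N^{I_X}$ of an object $o$ of class $X$ counts, for each $(R,c)$, the $R$-links from $o$ to objects of value $c$.

**Definition 2** A *polyhedral net* specifies for each class $X$:

- a finite set of rational hyperplanes through the origin of $\mathbb R^{I_X}$, which cut the open positive orthant into open *chambers*;
- a *rule* $f_X$ that assigns a value in $D_X$ to each chamber;
- a rational *tie-breaking vector* $\delta_X$ lying in a chamber.

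For any real vector $z\ge0$, $f_X(z)$ is the value of the chamber that contains $z+\varepsilon\delta_X$ for all small $\varepsilon>0$.

We omit the subscript $X$ when it is clear. We scale $\delta$ so that $0<|\nu\cdot\delta|<1$ for the primitive normal $\nu$ of each hyperplane. For integer $z\ge0$, we then have $f(z)=f(z+\delta)$, and the distance from $z+\delta$ to the hyperplanes is at least a positive constant.

In a partial outcome of a polyhedral net, each object is either observed or *free*. For a completion $y$, let $F(y)$ be the completion that gives each free object $o$ the value $f(z_o(y))$. We call $y$ *optimal* if $F(y)=y$.

**Lemma 2** *For every social RCP-net one can construct a polyhedral net with the following property. The partial outcomes of either net translate in polynomial time into partial outcomes of the other, with the same objects, links and optimal completions.*

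*Proof* Split each class according to which attributes are observed and what their values are, and split the relationships accordingly. The domain of a new class consists of the attribute tuples that agree with its observations.

Once the aggregated parents of an object are known, exactly one tuple gives every unobserved attribute its greatest value. It is found by sweeping through the attributes in topological order. Let $f$ return this tuple. Since no object is linked to itself, the optimal completions are the fixed points of $F$.

Suppose that the values $v_1<\dots<v_r$ of an aggregated attribute occur $m_1,\dots,m_r$ times. These counts are linear in the profile. The mode, median and mean are determined, respectively, by the signs of the forms

$$m_i-m_j,\qquad \sum_{i>j}m_i-\sum_{i\le j}m_i,\qquad \sum_i m_i\,(2v_i-v_j-v_{j+1}).$$

Take their kernels as hyperplanes. Choose $\delta$ so that the counts it induces on each attribute are proportional to $(1,\eta,\eta^2,\dots)$ for a small rational $\eta>0$. A product measure on tuples does this, with the mass of each tuple shared equally among its copies in the split classes. This vector resolves ties and empty lists as prescribed.

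For the translation back, an observed object of the polyhedral net becomes an object all of whose attributes are observed. □

From now on, we identify a social RCP-net with this polyhedral net.

### 3.3 The influence graph

A *wall* of class $X$ is a triple $p=(\nu_p,p^-,p^+)$, where $\nu_p$ is a primitive normal of one of the hyperplanes and $p^-\neq p^+$ are values. It must have a *witness*: a point of the open orthant, lying on this hyperplane and no other, near which $f=p^-$ where $\nu_p\cdot z<0$ and $f=p^+$ where $\nu_p\cdot z>0$. The triple $(-\nu_p,p^+,p^-)$ is the same wall with the opposite orientation. We fix one orientation for each wall.

Put $\nu_p(R,c)=0$ when $(R,c)\notin I_X$. The *gain* of a wall $q$ on a wall $p$ through $R$ is the integer

$$g_R(p,q)=\nu_p(R,q^+)-\nu_p(R,q^-).$$

It measures the push towards $p^+$ that an object receives when an $R$-neighbor moves from $q^-$ to $q^+$. The *influence graph* has the walls as nodes, with an edge $q\to p$ whenever $g_R(p,q)\ne0$ for some $R$.

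**Definition 3** A component $S$ of the influence graph is

- *reciprocal* if there are numbers $s_p>0$ such that $s_p\,g_R(p,q)=s_q\,g_{\bar R}(q,p)$;
- *antagonistic* if there are numbers $s_p>0$ such that $s_p\,g_R(p,q)=-s_q\,g_{\bar R}(q,p)$;
- *monotone* if its walls can be reoriented so that $g_R(p,q)\ge0$.

Each condition ranges over all $p,q\in S$ and all $R$. A component is *safe* if it is reciprocal or monotone.

A component without edges has all three properties. Given the gains, each property can be tested in polynomial time by propagating ratios or signs along edges.

**Theorem 1** *Let $N$ be a fixed polyhedral net, for instance a social RCP-net.*

1. *If all components are safe, then every partial outcome has an optimal completion, and one can be found in polynomial time.*
2. *If some component is unsafe and all ancestors of unsafe components are antagonistic, then some partial outcome has no optimal completion. A polynomial-time algorithm finds an optimal completion or reports that none exists.*
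3. *Otherwise, some partial outcome has no optimal completion, and deciding whether one exists is NP-complete.*

*The negative statements hold for simple skeletons.*

*Example 1* Users rate a movie on the scale $1<2<3$, and each prefers an aggregate of her friends' ratings. An uncontrollable attribute says which aggregator she uses. In terms of the numbers of friends with ratings 1, 2 and 3, the walls have the following normals.

| Aggregator | From 1 to 2 | From 2 to 3 | From 1 to 3 |
|---|---|---|---|
| mode | $(-1,1,0)$ | $(0,-1,1)$ | $(-1,0,1)$ |
| median | $(-1,1,1)$ | $(-1,-1,1)$ | none |
| mean | $(-1,1,3)$ | $(-3,-1,1)$ | none |

The gains among the mode walls are symmetric, so the mode alone falls under item 1. The median and mean normals are nondecreasing vectors, so a mixed population of these two kinds is monotone and also falls under item 1.

Now mix mode and median. The five walls form one component. It is not monotone, because the gains between distinct mode walls are $-1,1,1$, and reorientation preserves their product. The gain of the second median wall on the first mode wall is $-1$, while the opposite gain is $0$. The component is therefore neither reciprocal nor antagonistic, and item 3 applies.

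*Example 2* Take binary ratings. Conformists prefer the majority rating of their neighbors, and contrarians prefer the other one. If the only relationship joins conformists to contrarians, the nonzero gains are $2$ and $-2$, and item 2 applies. If anyone may be linked to anyone, the conformist wall has a positive gain on itself, and item 3 applies.

## 4 Tractable optimization

### 4.1 Layers

The algorithm handles one component at a time. A class may have walls in several components, so the value of an object is settled gradually.

**Lemma 3** *For real vectors $z,z'\ge0$, one can pass from $f(z)$ to $f(z')$ by a sequence of steps of two kinds: from $p^-$ to $p^+$ for a wall with $\nu_p\cdot(z'-z)>0$, and from $p^+$ to $p^-$ for a wall with $\nu_p\cdot(z'-z)<0$.*

*Proof* Translate the segment $[z,z']$ by a vector close to $\varepsilon\delta$, so that its ends lie in the chambers defining $f(z)$ and $f(z')$. The translations for which it meets an intersection of two hyperplanes lie in finitely many proper affine subspaces, so we can avoid them. Every change of value along the segment then occurs at a witness of a wall. □

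Number the components $S_1,\dots,S_m$ so that no edge goes from a later component to an earlier one. For $0\le k\le m$, let $\sim_k$ be the equivalence on $D$ generated by the pairs $\{q^-,q^+\}$ with $q\in S_{k+1}\cup\dots\cup S_m$. We call its classes *$k$-blocks*, and we compare completions object by object. By the choice of numbering,

$$\nu_p(R,\cdot)\text{ is constant on each }k\text{-block whenever }p\in S_1\cup\dots\cup S_k. \tag{1}$$

Together with Lemma 3, this shows that $y\sim_k y'$ implies $F(y)\sim_kF(y')$.

Call $y$ *$k$-stable* if $F(y)\sim_k y$. A $k$-stable completion is $(k-1)$-stable, and the $m$-stable completions are the optimal ones. By Lemma 3, all values of a rule lie in one 0-block. Hence $F(y)$ is 0-stable for every $y$, and all 0-stable completions are $\sim_0$-equivalent.

In the next three lemmas, we fix $k\geq 1$ and a $(k-1)$-stable completion $x$, and we put

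$$S=S_k,\qquad B=\{y: y\sim_{k-1}x\}.$$

Note that $F$ maps $B$ into itself. Walls outside $S$ are called *earlier* or *later*, according to their component.

### 4.2 Monotone components

A monotone component induces an order on values, but nothing in Definition 3 provides a least or greatest element from which to iterate. We instead deform a constant map into $F$ and carry a fixed point along. Passing fixed points between comparable monotone maps is a classical device (Rival 1976; Baclawski and Björner 1979). The task here is to construct a short sequence of such maps.

**Lemma 4** *If $S$ is monotone and contains an edge, then $B$ contains a $k$-stable completion, and one can be found in polynomial time.*

*Proof* Orient $S$ so that its gains are nonnegative. Let $\preceq$ be the preorder on $D$ generated by $\sim_k$ and by $q^-\preceq q^+$ for $q\in S$. For $p\in S$, each function $\nu_p(R,\cdot)$ is nondecreasing for $\preceq$. Consider the *height*

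$$c\ \mapsto\ \sum_{p\in S}\sum_R\nu_p(R,c). \tag{2}$$

It is constant on $k$-blocks. It increases strictly from $q^-$ to $q^+$ for each $q\in S$, because $q$ has an outgoing edge in $S$. Thus $a\preceq b\preceq a$ implies $a\sim_k b$.

Let $\beta=1/(2d|S|)$. For a $(k-1)$-block $C$, let $u_C$ be the uniform distribution on $C$, let $S_C$ be the set of walls of $S$ whose values lie in $C$, and put

$$v_C=u_C+\beta\sum_{q\in S_C}(e_{q^+}-e_{q^-}).$$

This is again a distribution on $C$.

For $t\in[0,1]$ and $y\in B$, form a fractional profile $\hat z$ of a free object $o$ by counting each free neighbor of value $a\in C$ as the mixture $(1-t)e_a+tu_C$. Observed neighbors are counted as usual. Set $G_t(y)_o=f(\hat z+\delta)$. Define $H_t$ in the same way, with $v_C$ in place of $u_C$.

By (1), all these fractional profiles satisfy $\nu_p\cdot\hat z=\nu_p\cdot z_o(x)$ for earlier walls $p$. Lemma 3 then has two consequences. First, $f(\hat z+\delta)\sim_{k-1}F(x)_o$, so $G_t$ and $H_t$ map $B$ into $B$. Second, for two such profiles,

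$$\nu_p\cdot\hat z\le\nu_p\cdot\hat z'\ \text{ for all }p\in S\quad\Longrightarrow\quad f(\hat z+\delta)\preceq f(\hat z'+\delta). \tag{3}$$

In particular, $G_t$ and $H_t$ are monotone. We claim that, pointwise,

$$G_t\preceq H_t\qquad\text{and}\qquad G_{(1-\beta)t}\preceq H_t. \tag{4}$$

Fix $p\in S$ and a free $R$-neighbor of value $a\in C$. Write $\nu=\nu_p(R,\cdot)$ and $\gamma=\sum_{q\in S_C}g_R(p,q)\geq0$. Passing from $G_t$ to $H_t$ raises the contribution of this neighbor to $\nu_p\cdot\hat z$ by $\beta t\gamma\ge0$. Passing from $G_{(1-\beta)t}$ to $H_t$ raises it by

$$\beta t\,\bigl(\gamma-\nu(a)+\nu\cdot u_C\bigr).$$

Any $b\in C$ is joined to $a$ by a path through walls of $S_C$ and later walls, using no wall twice. Later walls do not change $\nu$, so $\nu(a)-\nu(b)\le\gamma$. Averaging over $b$ shows that the displayed quantity is nonnegative. Now (3) gives (4).

Consider the sequence $G_1,H_1,G_{1-\beta},H_{1-\beta},G_{(1-\beta)^2},\dots$, in which consecutive maps are comparable. The map $G_1$ is constant on $B$, so it has a fixed point. If $y$ is fixed up to $\sim_k$ by one map, then $y$ is comparable with its image under the next. Its orbit under that next map is therefore monotone, and within $dn$ steps it reaches a point fixed up to $\sim_k$.

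The fractional profiles that define $G_t(y)$ are within $\mathcal O(tn)$ of the true profiles. Since $z_o(y)+\delta$ is bounded away from the hyperplanes, $G_t=F$ on $B$ once $tn$ is below a positive constant. This happens after $\mathcal O(\log n)$ maps. □

### 4.3 Reciprocal and antagonistic components

The rules of a net are not given by utilities, and the region on which a rule takes a given value need not be convex. The next lemma shows that the conditions on gains nevertheless produce utilities inside $B$. Write $[a]$ for the $k$-block of $a$, and let $\mathcal A_o=\{[F(y)_o]:y\in B\}$ for each free object $o$.

**Lemma 5** *Suppose that $S$ is reciprocal and $\iota=1$, or that $S$ is antagonistic and $\iota=-1$. There are integers $W_R(a,c)=\iota W_{\bar R}(c,a)$, independent of the input and depending only on $R$, $[a]$ and $[c]$, with the following property. For each free object $o$, one can compute in polynomial time the set $\mathcal A_o$ and a map $h_o:\mathcal A_o\to\mathbb N$ with values in $\mathcal O(n)$ such that, for all $y\in B$, the block $[F(y)_o]$ is the unique maximizer over $[a]\in\mathcal A_o$ of*

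$$h_o([a])+\sum_{(R,c)}W_R(a,c)\,z_o(y)(R,c). \tag{5}$$

*Proof* The numbers $s_p$ solve a rational linear system, so we may take them rational. In the rational vector space with a basis indexed by the $k$-blocks, let $E$ be the span of the vectors $\Delta_q=e_{[q^+]}-e_{[q^-]}$ for $q\in S$.

By (1), for fixed $p\in S$ the number $s_pg_R(p,q)$ is a linear function of $\Delta_q$. It equals $\iota s_qg_{\bar R}(q,p)$, so for fixed $q\in S$ it is also a linear function of $\Delta_p$. Hence there are bilinear forms $\Lambda_R$ on $E$ with

$$\Lambda_R(\Delta_p,\Delta_q)=s_pg_R(p,q),\qquad \Lambda_R(u,v)=\iota\Lambda_{\bar R}(v,u).$$

Choose a rational projection $\pi$ onto $E$ and set $W_R(a,c)=\Lambda_R(\pi e_{[a]},\pi e_{[c]})$. After scaling $s$, these numbers are integers.

Fix a free object $o$ of class $X$, and let $w_a=(W_R(a,c))_{(R,c)\in I_X}$. Let $L\subseteq\mathbb R^{I_X}$ be spanned by the vectors $e_{(R,q^+)}-e_{(R,q^-)}$, where $q$ is in $S$ or later. The profiles in $Z=\{z_o(y):y\in B\}$ differ by vectors of $L$. For $u\in L$ and a wall $p$ of class $X$, we have

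$$\begin{cases}\nu_p\cdot u=0&\text{if }p\text{ is earlier},\\ (w_{p^+}-w_{p^-})\cdot u=s_p\,\nu_p\cdot u&\text{if }p\in S,\\ w_{p^+}=w_{p^-}&\text{if }p\text{ is later}.\end{cases} \tag{6}$$

The middle identity is checked on the spanning vectors: both sides equal $s_pg_R(p,q)$ if $q\in S$, and both vanish if $q$ is later.

Consider the piecewise constant vector field $\omega(z)=w_{f(z)}$ on the open orthant. Let $\mu_p$ be the surface measure on the witnesses of $p$, divided by $\|\nu_p\|$. For $u,v\in L$, the distributional derivative of $\omega\cdot v$ in direction $u$ is given by its jumps across the walls of class $X$. By (6),

$$\partial_u(\omega\cdot v)=\sum_p\bigl((w_{p^+}-w_{p^-})\cdot v\bigr)(\nu_p\cdot u)\,\mu_p=\sum_{p\in S}s_p\,(\nu_p\cdot v)(\nu_p\cdot u)\,\mu_p .$$

This expression is symmetric and positive semidefinite in $(u,v)$.

Convolve $\omega$ with a smooth probability density supported in a ball of radius $r$. Take $r$ smaller than the distance from $Z+\delta$ to the hyperplanes and to the boundary of the orthant. The resulting field $\tilde\omega$ satisfies $\tilde\omega(z+\delta)=w_{f(z)}$ for $z\in Z$.

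Let $\Omega$ be the convex set of points of $z_o(x)+\delta+L$ whose coordinates all exceed $r$. On $\Omega$, the Jacobian of $\tilde\omega$ along $L$ is symmetric and positive semidefinite. By the Poincaré lemma, there is a smooth convex function $\varphi$ on $\Omega$ with $\partial_u\varphi=\tilde\omega\cdot u$ for all $u\in L$.

Take $z,z'\in Z$, with $a=f(z)$ and $a'=f(z')$. Convexity gives

$$\varphi(z'+\delta)\ \ge\ \varphi(z+\delta)+w_a\cdot(z'-z). \tag{7}$$

If $a\sim_ka'$, then $w_a=w_{a'}$. Applying (7) in both directions shows that $h([a])=\varphi(z+\delta)-w_a\cdot z$ is well defined on $\mathcal A_o$.

If $a\not\sim_ka'$, the sequence given by Lemma 3 uses no earlier wall and at least one wall of $S$. By (6), $(w_{a'}-w_a)\cdot(z'-z)>0$. So $\varphi$ is not affine on the segment, and (7) is strict. This says that

$$h([a'])+w_{a'}\cdot z'>h([a])+w_a\cdot z'.$$

Finally, $Z$ consists of integer vectors of fixed dimension with entries at most $n$. It can be listed in polynomial time by adding one neighbor at a time. Apply Lemma 1 and replace $W$ by $dW$. □

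**Lemma 6** *If $S$ is reciprocal, then $B$ contains a $k$-stable completion. If $S$ is antagonistic, then all $k$-stable completions in $B$ are $\sim_k$-equivalent. In both cases, one can find such a completion, or decide that none exists, in polynomial time.*

*Proof* Consider the game whose players are the free objects, with strategy sets $\mathcal A_o$ and payoffs (5). Every strategy profile represents a $\sim_k$-class of completions in $B$. By Lemma 5, the pure equilibria are exactly the classes of $k$-stable completions in $B$, and they are all strict.

Absorb the contributions of observed neighbors into the maps $h_o$. If $\chi$ is the indicator vector of a strategy profile, the payoffs of all strategies are listed by a vector $h+M\chi$. The integer matrix $M$ has zero diagonal blocks and satisfies $M^{\mathsf T}=\iota M$.

If $\iota=1$, each improving move raises $h\cdot\chi+\frac12\chi^{\mathsf T}M\chi$ by at least 1. This potential is $\mathcal O(n^2)$ in absolute value, so improving moves reach an equilibrium in polynomial time.

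If $\iota=-1$, we use the linear program for pairwise zero-sum games (see Cai and Daskalakis 2011). Over mixed profiles $\mu$ and real numbers $t_o$,

$$\text{minimize }\ \sum_ot_o-h\cdot\mu\quad\text{subject to}\quad t_o\ge(h+M\mu)_{o,a}\ \text{ for all }o,a.$$

Since $\mu^{\mathsf T}M\mu=0$, the least objective value for a given $\mu$ is the total amount that the players could gain by unilateral deviations. By Nash's theorem the optimum is 0, and any optimal $\mu$ is an equilibrium.

Suppose that $\chi$ is a pure equilibrium. Then

$$(\chi-\mu)\cdot(h+M\chi)+(\mu-\chi)\cdot(h+M\mu)=(\chi-\mu)^{\mathsf T}M(\chi-\mu)=0 .$$

Both terms on the left are nonnegative. By strictness, the first is positive unless $\mu=\chi$. So $\chi=\mu$, and it suffices to test whether the computed $\mu$ is pure. □

*Proof of the positive statements of Theorem 1* If all components are safe, start from a 0-stable completion and apply Lemma 4 or Lemma 6 for $k=1,\dots,m$. Components without edges are reciprocal, so they are covered by Lemma 6.

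In case 2, number the ancestors of unsafe components first, as $S_1,\dots,S_r$. By induction on $k\le r$, the $k$-stable completions form at most one $\sim_k$-class. Indeed, they all lie in the single class $B$ of $(k-1)$-stable completions, to which Lemma 6 applies. If some stage $k\leq r$ fails, there is no optimal completion. Otherwise, the remaining components are safe, and we continue as in case 1. □

## 5 Intractable optimization

### 5.1 Circuits

Observed neighbors can hold an object close to a wall, where it behaves like a threshold gate.

A *circuit* is a simple graph on a vertex set $V$ in which each vertex $v$ carries a wall $p_v$ and a rational *bias* $\theta_v$. Each edge $vu$ carries a relationship $R_{vu}$ from the class of $p_v$ to the class of $p_u$, and $R_{uv}$ is its converse. In a *state* $\sigma\in\{\pm1\}^V$, the *field* at $v$ is

$$\theta_v+\sum_{u\text{ adjacent to }v}g_{R_{vu}}(p_v,p_u)\,\sigma_u .$$

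The vertex $v$ is *stable* if its field is positive and $\sigma_v=1$, or its field is nonpositive and $\sigma_v=-1$. A state is stable if all vertices are. *Twins* are vertices with the same wall, bias and labeled neighborhood. Twins agree in every stable state.

**Lemma 7** *Given a circuit, one can construct a partial outcome on a simple skeleton whose optimal completions correspond bijectively to the stable states. The construction takes time polynomial in the size of the circuit and $\max_v|\theta_v|$.*

*Proof* The vertices become free objects and the edges become links. Consider a vertex $v$ with wall $p$. Choose an integer witness $\zeta$ of $p$ and an integer vector $\eta$ with $\nu_p\cdot\eta=1$. Let $z^-$ be the profile contributed by the circuit neighbors $u$ of $v$ when each has value $p_u^-$.

For an integer $j$ to be chosen, attach to $v$ fresh observed objects with total profile $K\zeta+j\eta-z^-$. Take $K$ to be a sufficiently large constant multiple of $|V|+|j|$. This vector is then nonnegative. Moreover, whatever values the free neighbors take, the full profile of $v$ lies on the same side as $\zeta$ of every other hyperplane. Hence $v$ has value $p^-$ or $p^+$ in every optimal completion. We read these values as $-1$ and $1$.

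In state $\sigma$, the profile $z$ of $v$ satisfies $\nu_p\cdot z=j+T$, where $T$ is the sum of the gains of the neighbors in state 1. The rule returns $p^+$ exactly when $j+T+\nu_p\cdot\delta>0$. The field at $v$ is positive exactly when the integer $T$ reaches a threshold of size $\mathcal O(|V|+|\theta_v|)$. Choose $j$ so that the two conditions agree. □

### 5.2 Loops

A *loop* at a wall $p$ is a circuit with zero biases and a nonempty set of twins with wall $p$, called its *port*, satisfying the following conditions for each $\tau=\pm1$:

- exactly one state puts the port in state $\tau$ and makes all other vertices stable;
- in that state, no field is zero.

The loop is *positive* if the field at the port then has sign $\tau$, and *negative* if it has sign $-\tau$. A negative loop has no stable state.

Every link may carry influence in both directions, so a cycle of the influence graph does not directly give a loop. The next lemma overcomes the backward influence by replication.

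**Lemma 8** *A component that is not antagonistic has a positive loop at one of its walls. An unsafe component has a negative loop at one of its walls.*

*Proof* A *step* in the component $S$ is an edge $q\to p$ together with a relationship $R$ such that $g_R(p,q)\ne0$. Its *forward gain* is $a=g_R(p,q)$ and its *backward gain* is $b=g_{\bar R}(q,p)$. The *sign* of a walk is that of the product of its forward gains. A closed walk is *amplifying* if $\prod|a_i|>\prod|b_i|$.

*Case 1: no closed walk in $S$ is amplifying.* Every step lies on a closed walk, so its backward gain is nonzero and it can be reversed. Applying the assumption to a closed walk and to its reverse gives $\prod|a_i|=\prod|b_i|$.

Fix a root in $S$, and let $s_p$ be the product of the ratios $|b_i|/|a_i|$ along any walk from the root to $p$. This is well defined, and

$$s_p\,|g_R(p,q)|=s_q\,|g_{\bar R}(q,p)|\quad\text{for all }p,q\in S\text{ and all }R.$$

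So if $S$ is not antagonistic, some step has $ab>0$. If $S$ is not reciprocal, some step has $ab<0$. Two vertices joined according to such a step form a loop with the sign of $ab$, with either vertex as port.

*Case 2: there is an amplifying closed walk through a wall $p_0$.* Traversing it four times gives a positive amplifying closed walk of length at least 4.

Suppose that all closed walks through $p_0$ are positive. Then all walks from $p_0$ to a given $p\in S$ have the same sign. Reversing the walls for which this sign is negative makes all gains in $S$ nonnegative. Thus, if $S$ is not monotone, there is a negative closed walk through $p_0$. Appending a large even number of copies of the amplifying walk makes it amplifying as well.

It remains to turn an amplifying closed walk $p_0\to p_1\to\dots\to p_\ell=p_0$, with $\ell\ge4$, into a loop of the same sign. Let $a_i,b_i$ be the gains of the step into $p_i$, with indices modulo $\ell$. Choose rationals $b_i'>|b_i|$ with $\prod b_i'=\prod|a_i|$. The recurrence $\lambda_{i+1}=\lambda_i|a_i|/b'_{i+1}$ is consistent around the cycle. After clearing denominators, it gives positive integers with

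$$\lambda_i|a_i|>\lambda_{i+1}|b_{i+1}|\quad\text{for all }i. \tag{8}$$

Put $K=\prod_i\lambda_i$. Create disjoint sets $V_0,\dots,V_{\ell-1}$, where the vertices of $V_i$ have wall $p_i$, of sizes

$$|V_0|=K,\qquad |V_1|=K\lambda_1,\qquad |V_{\ell-1}|=K\lambda_\ell,\qquad |V_i|=K^2\ \text{ otherwise}.$$

Join $V_{i-1}$ to $V_i$ by a simple biregular bipartite graph with $K^2\lambda_i$ edges, labeled according to step $i$. Such a graph exists because both sizes divide $K^2\lambda_i$ and their product is at least $K^2\lambda_i$. To obtain it, give the vertices of one side consecutive cyclic intervals of the other side as neighborhoods. The two graphs that meet $V_0$ are complete, so $V_0$ consists of twins. It is the port.

A vertex of $V_i$ has neighbors in $V_{i-1}$ and $V_{i+1}$ in the ratio $\lambda_i:\lambda_{i+1}$. If all of $V_{i-1}$ is in state $\tau$, then by (8) the field throughout $V_i$ is nonzero and has the sign of $a_i\tau$, whatever the state of $V_{i+1}$. The state of the port therefore determines $V_1,\dots,V_{\ell-1}$ in turn, and the circuit is a loop with the sign of the walk. □

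### 5.3 The reduction

*Proof of the negative statements of Theorem 1* An unsafe component has a negative loop. By Lemma 7, this gives a partial outcome without an optimal completion.

Now assume case 3. Membership in NP is clear. By Lemma 8, there are a positive loop at a wall $q_0$, a negative loop at a wall $q_\ell$, and a walk $q_0\to\dots\to q_\ell$ with forward gains $a_1,\dots,a_\ell$. An unsafe component contains a closed walk, so we may assume $\ell\ge2$. These objects depend only on the net.

Take an instance of not-all-equal satisfiability. For each clause and each $\tau=\pm1$, create a copy of the negative loop. Let $K_\ell$ be the total number of vertices in these copies. Let $\bar g$ be the largest absolute value of a gain, and put $K_{j-1}=\bar gK_j+1$ for $j=\ell,\dots,1$.

For each variable $i$, take a copy of the positive loop. Replace each of its vertices by $K_0$ twins and each edge by a complete bipartite graph, and let $C_{i,0}$ be the enlarged port. For $1\le j<\ell$, add a set $C_{i,j}$ of $K_j$ vertices with wall $q_j$ and zero bias. Join it completely to $C_{i,j-1}$, according to step $j$ of the walk.

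Finally, consider the negative loop of a clause $\{i,i',i''\}$ and a sign $\tau$. Join its port completely to $C_{i,\ell-1}$, $C_{i',\ell-1}$ and $C_{i'',\ell-1}$ according to step $\ell$, and give the port bias $-3\tau a_\ell K_{\ell-1}$. If these three sets are in states $\xi_i,\xi_{i'},\xi_{i''}$, the new edges and the bias add

$$a_\ell K_{\ell-1}\,(\xi_i+\xi_{i'}+\xi_{i''}-3\tau) \tag{9}$$

to the field at the port. The circuit and its biases are polynomially bounded.

Suppose that there is a stable state. Each $C_{i,\ell-1}$ consists of twins, so it has a common state $\xi_i$. If $\xi$ had the constant value $\tau$ on a clause, then (9) would vanish for the corresponding negative loop. That loop would be in a stable state on its own, which is impossible. So $\xi$ is a satisfying assignment.

Conversely, let $\xi$ be a satisfying assignment. Give $C_{i,j}$ the sign of $\xi_i\,a_{j+1}\cdots a_{\ell-1}$, and give the rest of each enlarged positive loop the state determined by its port. Give each negative port the sign of (9), which is nonzero, and give the rest of its loop the state so determined. We check that all vertices are stable.

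- In an enlarged positive loop, the internal field has the correct sign and absolute value at least $K_0$. The added edges contribute at most $\bar gK_1<K_0$.
- In $C_{i,j}$ with $j\geq1$, the preceding set contributes at least $K_{j-1}$ with the correct sign. The other edges contribute at most $\bar gK_{j+1}<K_{j-1}$.
- At a negative port, (9) has absolute value at least $2K_{\ell-1}>\bar gK_\ell$, so it exceeds the internal field. The other vertices of a negative loop have no added edges.

By Lemma 7, this is a polynomial reduction to the existence of an optimal completion. □

## 6 Applications

We now turn to games, with the usual convention that a player accepts any of her best responses. A *game language* $\Gamma$ assigns an action set $D_X$ to each class of a schema and a rational payoff matrix $A_R$ to each relationship. Each pair $(A_R,A_{\bar R})$ is thus a two-player game. A *$\Gamma$-game* consists of a skeleton and arbitrary real *private payoffs* $h_o$. The payoff of player $o$ is

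$$h_o(y_o)+\sum_R\ \sum_{R\text{-links }(o,o')}A_R(y_o,y_{o'}).$$

In computational statements, private payoffs are rational and parallel links are listed one by one.

The *walls* of $\Gamma$ are the pairs of distinct actions of one class, with gains

$$J_R(p,q)=A_R(p^+,q^+)-A_R(p^+,q^-)-A_R(p^-,q^+)+A_R(p^-,q^-).$$

The influence graph and its safe components are defined as before.

**Theorem 2** *Let $\Gamma$ be a fixed game language. If all its components are safe, then every $\Gamma$-game has a pure equilibrium, and one can be found in polynomial time. Otherwise, some $\Gamma$-game has no pure equilibrium, and deciding existence is NP-complete, even on simple skeletons.*

*Proof* Scale the payoffs so that the matrices are integral. For each class $X$, add a class with a copy of $D_X$ as its domain and a constant rule, together with a relationship $T_X$ from $X$ to it. Let $f_X(z)$ maximize

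$$z(T_X,a)+d\sum_{(R,c)}A_R(a,c)\,z(R,c),$$

where the sum is over the original relationships and $d$ is the total number of actions. With any tie-breaking vector, this is a polyhedral net. The coordinates $z(T_X,\cdot)$ can produce arbitrary differences between scores. So the walls of the net are exactly the pairs of actions, and its gains are $dJ_R$.

Suppose that all components are safe, and take a $\Gamma$-game. Break each player's ties by a fixed priority on actions. On the finitely many possible profiles, the selected action is the unique best response for a small perturbation of $h_o$. Lemma 1 gives nonnegative integers $h_o'(a)=\mathcal O(n)$ that select the same actions when the matrices are multiplied by $d$. Attach to $o$, through $T_X$, exactly $h'_o(a)$ observed objects of each value $a$. An optimal completion, supplied by Theorem 1, is a pure equilibrium.

Suppose now that a component $S$ is unsafe. Every circuit can be made into a $\Gamma$-game. Private payoffs make all actions of $v$ other than $p_v^\pm$ strictly dominated, and make the advantage of $p_v^+$ over $p_v^-$ equal to the field divided by $2d$. The pure equilibria are then the states in which $\sigma_v$ times the field at $v$ is nonnegative for all $v$.

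If $S$ is not antagonistic, take the circuits of Sect. 5.3 and lower every bias by $1/2$. Their fields were integers, so the pure equilibria are exactly the former stable states.

If $S$ is antagonistic, it has a step $q\to p$ with gains $a,b$ of opposite signs. Given an instance of two-in-four satisfiability, create one vertex with wall $p$ for each variable. For each clause, create two vertices with wall $q$, both adjacent to the variables of the clause. All biases are zero.

Let $U$ be the sum of $\sigma_u\sigma_v$ over all edges. Summing the equilibrium conditions on each side gives $aU\ge0$ and $bU\ge0$. Hence $U=0$ and every field vanishes, so every clause sums to zero. Conversely, a satisfying assignment extends to a state in which all fields vanish, by giving the two vertices of each clause opposite states.

In both cases the problem is NP-hard, and unsatisfiable instances give games without pure equilibria. Membership in NP is clear. □

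For a single symmetric game, the criterion takes a familiar form.

**Theorem 3** *Let $\Gamma$ have one class and one symmetric relationship, with a rational matrix $A$ in which no two rows, and no two columns, differ by a constant vector. Every $\Gamma$-game has a pure equilibrium if and only if at least one of the following holds.*

- *(Potential) $A(a,c)=W(a,c)+r(c)$ for some symmetric matrix $W$.*
- *(Supermodular) For some linear order on the actions, $A(b,\cdot)-A(a,\cdot)$ is nondecreasing whenever $a<b$.*
- *(Rank-one substitutes) $A(a,c)=\lambda(a)\mu(c)+r(a)+r'(c)$, where $(\lambda(a)-\lambda(b))(\mu(a)-\mu(b))<0$ for all $a\ne b$.*

*Proof* Assume that there are at least two actions, and write $ab$ for the wall from $a$ to $b$. For walls $p$ and $q$, the conditions $J(ab,q)=0$ and $J(p,ab)=0$ define two equivalence relations on actions. By hypothesis, each has at least two classes. Two such relations cannot together cover all pairs, so $q\to ab\to p$ for some $a,b$. The influence graph is thus a single component. By Theorem 2, it remains to determine when this component is safe.

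If it is monotone, the height (2) increases along every oriented pair. The orientation is then a linear order for which $A$ is supermodular. The converse is immediate.

Suppose that it is reciprocal. Fix an action $a_0$, and define vectors indexed by walls:

$$\rho_a=\bigl(J(a_0a,q)\bigr)_q,\qquad \kappa_a=\bigl(s_qJ(q,a_0a)\bigr)_q .$$

The points $\rho_a$ are distinct, and reciprocity reads $s_{ab}(\rho_b-\rho_a)=\kappa_b-\kappa_a$. Summing around a triangle of noncollinear points shows that its three coefficients are equal.

Assume first that the points are not all collinear. For a collinear triple $a,b,c$, take $e$ off their line to get $s_{ab}=s_{ae}=s_{ac}$. So any two walls sharing an action have the same coefficient, and $s$ is constant. Then $J$ is symmetric. This means that $A-A^{\mathsf T}$ has the form $r(c)-r(a)$, which is the potential case.

If the points are collinear, then $J$ has rank one. Since $J$ is additive along paths of actions in each argument,

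$$J(p,q)=\bigl(\lambda(p^+)-\lambda(p^-)\bigr)\bigl(\mu(q^+)-\mu(q^-)\bigr)$$

for some injective maps $\lambda,\mu$. Thus $A(a,c)=\lambda(a)\mu(c)+r(a)+r'(c)$. Reciprocity now says that

$$s_p\,\frac{\lambda(p^+)-\lambda(p^-)}{\mu(p^+)-\mu(p^-)}$$

does not depend on $p$. The fraction therefore has constant sign. A positive sign gives the supermodular case, and a negative sign gives rank-one substitutes.

Conversely, the potential case is reciprocal with $s_p=1$. Rank-one substitutes are reciprocal with $s_p$ equal to minus the inverse of the fraction above. □

## 7 Related work

### 7.1 Preference networks

The relational language and the optimization task studied here are due to Koriche (2012), whose results concern acyclic templates. Those results allow longer chains, more aggregators and more general table entries than Definition 1. For propositional CP-nets with cycles, Brafman and Dimopoulos (2004) study optimization, and Goldsmith et al. (2008) study dominance and consistency. The correspondence between optimal outcomes and pure equilibria is developed by Apt et al. (2008). In these propositional works the tables belong to the input, whereas Theorem 1 determines the complexity of each fixed template.

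### 7.2 Equilibria on networks

The three tractable mechanisms have well-known prototypes. Symmetric interaction yields a potential (Hopfield 1982; Poljak and Sůra 1983; Monderer and Shapley 1996), and rescaling to symmetry appears in Bayer et al. (2023). Complementarities yield equilibria on lattices (Topkis 1979). Pairwise zero-sum games are solved by linear programming (Cai and Daskalakis 2011). Existence under aggregative substitutes, which underlies the third case of Theorem 3, is studied by Dubey et al. (2006) and Jensen (2010). The present contribution is to recover these structures from ordinal rules, to combine them in layers, and to prove that the list is complete for polyhedral nets. A necessity result in a similar spirit is known for cost-sharing games (Gopalakrishnan et al. 2014).

Existence of pure equilibria is NP-complete for unrestricted polymatrix games (Simon and Apt 2015), and Jiang and Safari (2010) classify graphical games by restrictions on the graph. The closest classifications by local behavior concern two values. Kosub (2008) treats fixed points for Boolean function classes closed under composition. Papadimitriou and Peng (2021) and Gilboa (2023) classify binary public goods games. Their rules use absolute counts and their instances have no observed objects, so those results and ours are incomparable. Neary (2026) characterizes the graphs on which all binary games of strategic substitutes have pure equilibria. We know of no earlier classification of pure equilibrium existence for languages of two-player games over arbitrary finite action sets.

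Several steps of the proofs adapt older ideas. The convex function in Lemma 5 is a form of the correspondence between reciprocal figures and convex liftings (Aurenhammer 1987). Lemma 8 uses Kolmogorov's cycle criterion (see Kelly 1979) and the balance argument of Harary (1953). The opposite roles of positive and negative cycles are familiar from Boolean networks (Aracena 2008).

## 8 Conclusions

For social RCP-nets, a finite graph computed from the template determines whether optimal completions always exist and whether finding them is tractable. Reciprocity and monotonicity, arranged in acyclic layers, are the only guarantees of existence. Unless P = NP, antagonism is the only further source of tractability. Two directions remain open.

*Richer templates* Minimum and maximum can react to a single neighbor in an arbitrarily large population, so they are not polyhedral rules in the sense of Definition 2. Functional references prevent the replication used in Sect. 5. Neither is covered by Theorem 1, and nor are longer chains or table entries with several maximal values.

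*Learning* Theorem 1 identifies the largest class of social RCP-nets that answer every optimization query. A learner whose hypotheses stay in this class is never left without a recommendation. It would be useful to know which of its subclasses can be learned online with small regret.
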